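# Forecasting with Alternative Data: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

Fleder and Shah study a linear system whose hidden state is seen through a noisy proxy and through occasional exact reports of its running sum. Their main result is that all four system parameters can be estimated consistently, two of them without bias. Their main inference result is a phase transition: the expected tracking error stays bounded at every positive reporting rate and diverges at rate zero.

We give short, self-contained proofs of both, in all dimensions. Consistency follows from one application of the ergodic theorem. The phase transition follows because the error is comparable to the age of the last report. Some of the original statements are false as printed. In particular, the original estimators of the transition matrix and the process noise are inconsistent. We give counterexamples and prove corrected statements. The replacement estimators need no additional data or hypotheses.

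**Keywords:** Alternative Data; Linear Systems; System Identification; Intermittent Observations

## 1 INTRODUCTION

An analyst who follows a retailer may see credit card spending every week and true revenue once a quarter. The first source is timely, but it is noisy and its scale is unknown. The second is exact, but it gives only a total. Fleder and Shah [3] combine the two in a linear dynamical system, and ask whether its parameters can be learned and its state tracked. The aim of this paper is to answer both questions with less machinery.

**Contributions.** There are three. First, we prove the result that [3] names as its main contribution, consistent identification of all parameters (Theorems 3.1–3.4). The original argument sets up two regressions, the second through a telescoping identity, and derives consistency from tail bounds. Here five sample moments converge, and the parameters are explicit continuous functions of their limits.

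Second, we prove the Phase Transition Theorem (Theorem 3.5) by two direct estimates. They replace the modified Riccati equation, the three lemmas and the induction on dimension in [3]. They also give more: at reporting rate $\lambda$, the expected error at time $t$ has order $\min(t,1/\lambda)$. The other inference theorems, stated in [3] for scalar systems, follow in all dimensions in a few lines each.

Third, we identify the printed claims that cannot be proved because they are false. Table 1 lists the corrections. Our theorem numbers match those of [3].

| Claim in [3] | Status here |
|---|---|
| $\hat C,\hat R$ are consistent (3.1, 3.2) | Proved for the same estimators |
| $\hat C,\hat R$ are unbiased (3.1, 3.2) | Proved except at $k=m=n$, where $\hat R$ is undefined and $\hat C$ need not have a mean |
| Error bound for $\hat C$ (3.1) | Misses a factor of up to $m$; corrected |
| $\hat A,\hat Q$ and the plug-in filter converge (3.3, 3.4, 3.8) | False for the printed $\hat A,\hat Q$; proved for replacements |
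| Phase transition (3.5) | Proved, with rates, for the model of [3, Section 2] |
| Bounded error without detectability | False in general; exact condition in Theorem 3.5′ |
| Monotonicity (3.6) | Printed inequality is reversed; intended one proved |
| Optimal filter (3.7) | Proved |

*Table 1. Relation to the original statements.*

**Related System Identification Work.** The model and the estimators $\hat C,\hat R$ are due to [3], whose proofs are the only ones we know for these theorems. Our finite-sample calculation is standard Gaussian regression [4, Chapter 8].

It is classical that least squares fails when the regressors are noisy, and that subtracting the noise covariance repairs it [12]. The closest work is by Patriota, Sato and Blas Achic [9], who treat vector autoregressions with known noise covariance. Zhang et al. [13] give finite-sample bounds when an estimate of that covariance is supplied. Our $\hat A$ is this bias-compensated estimator, with the reports supplying $C$ and $R$. Anderson et al. [1] likewise recover parameters continuously from the second moments of mixed-frequency data.

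**Related Inference Work.** Sinopoli et al. [11] established a critical arrival rate for the Kalman filter [6] with lost observations, and [3] adapts their Riccati argument. Liu and Goldsmith [7] allow part of an observation to be lost. Comparison with a suboptimal filter, inversion of the observation matrix, and bounds in terms of the time since the last arrivals are familiar devices in this literature [10, 11]. Mo and Sinopoli [8] avoid the Riccati equation by working with the whole trajectory, and our lower bound uses a norm estimate like the one in their Lemma 2. We apply these ideas to the running sum.

**Outline.** Section 2 fixes the model and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. The Appendix contains the proofs.

## 2 MODEL AND PROBLEM STATEMENT

### 2.1 Model

The hidden state $x_t\in\mathbb R^n$, the proxy $y_t\in\mathbb R^m$ and the running sum $s_t\in\mathbb R^n$ satisfy, for $t\ge0$,

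$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad s_{t+1}=s_t+x_{t+1}.$$

Here $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$, with $Q,R$ diagonal and positive definite. The noise vectors and the initial condition are mutually independent. Every $y_t$ is observed. The sum $s_t$ is observed exactly when $\gamma_t=1$, and we then call it a *report*.

As in [3, Section 2.2], $C$ has a left inverse. We take $L=(C'C)^{-1}C'$. Only Theorem 3.5′ and Section 4.3 drop this assumption.

A prime denotes transpose, $\|\cdot\|$ the Euclidean or operator norm, $\rho$ the spectral radius, and $\preceq$ the positive semidefinite order.

### 2.2 System Identification

Here $s_0=x_0$, with any distribution. Reports arrive at times $t_i=t_1+(i-1)T$ for $1\le i\le k$, where $t_1,T\ge1$. This includes every schedule for which the estimators of [3] are defined. Put $t_0=-1$.

*Goal:* Recover $\Theta=(A,C,Q,R)$ as $k\to\infty$.

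### 2.3 Inference

Let $X_t=(x_t,s_t)$, where $X_0$ is Gaussian with known mean and any covariance $P_0\succeq0$. The $\gamma_t$ are i.i.d. Bernoulli$(\lambda)$, independent of everything else.

Write $\hat X_{t|j}$ and $P_{t|j}$ for the conditional mean and covariance of $X_t$, given the schedule and the observations through time $j$. Let $P_t=P_{t|t-1}$, and let $P_t^s$ be its block for $s_t$.

*Goal:* Compute $\hat X_{t|t}$ and decide when $\mathbb E[P_t]$ stays bounded.

## 3 MAIN RESULTS

### 3.1 System Identification

*3.1.1 Definitions.* Sum each of $x_t,y_t,v_t$ over $t_{i-1}<t\le t_i$ and divide by $\sqrt{t_i-t_{i-1}}$. Call the results $\tilde S_i,\tilde Y_i,\tilde V_i$, and stack them as the rows of matrices $\tilde S,\tilde Y,\tilde V$. The first two matrices are observed, and

$$\tilde Y=\tilde SC'+\tilde V.\tag{1}$$

The rows of $\tilde V$ are i.i.d. $\mathcal N(0,R)$ and independent of $\tilde S$. Set

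$$H=\tilde S'\tilde S,\qquad \hat\Gamma_0=\frac1k\sum_{i=1}^k y_{t_i}y_{t_i}',\qquad \hat\Gamma_1=\frac1k\sum_{i=1}^k y_{t_i+1}y_{t_i}'.$$

All of these use only the data listed in [3, Table 2].

*3.1.2 Estimator Definitions.* From [3] we keep

$$\hat C=\tilde Y'\tilde SH^{-1},\qquad \hat R=\frac{1}{k-n}\operatorname{diag}\{(\tilde Y-\tilde S\hat C')'(\tilde Y-\tilde S\hat C')\}.$$

With $\hat L=(\hat C'\hat C)^{-1}\hat C'$ and $\hat\Sigma=\hat L(\hat\Gamma_0-\hat R)\hat L'$, the replacement estimators are

$$\hat A=\hat L\hat\Gamma_1\hat L'\hat\Sigma^{-1},\qquad \hat Q=\operatorname{diag}\{\hat\Sigma-\hat A\hat\Sigma\hat A'\}.$$

An estimator is set to zero if an inverse it needs does not exist.

*3.1.3 Formal Results.* Limits are taken as $k\to\infty$. The proofs are in Section A.1.

**Theorem 3.1 ($\hat C$).** *Let $k\ge n$ and $0<\delta\le1$. With probability at least $1-\delta$,*

$$\|\hat C-C\|_F^2\le\frac{2n\operatorname{tr}R+4\|R\|\log(1/\delta)}{\lambda_{\min}(H)}.\tag{2}$$

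*Moreover $\mathbb E[\hat C\mid\tilde S]=C$, and $\mathbb E[\hat C]=C$ if $k>n$. If $\rho(A)<1$, then $\hat C\to C$ almost surely.*

Taking $\delta=1/(mnk)$ gives the bound of [3] with constant $4$ and with $\operatorname{tr}R$ in place of $\max_jR_{jj}$.

**Theorem 3.2 ($\hat R$).** *If $k>n$, then $\mathbb E[\hat R]=R$. If $\rho(A)<1$, then $\hat R\to R$ almost surely.*

**Theorem 3.3 ($\hat A$).** *If $\rho(A)<1$, then $\hat A\to A$ almost surely.*

**Theorem 3.4 ($\hat Q$).** *If $\rho(A)<1$, then $\hat Q\to Q$ almost surely.*

### 3.2 Inference

In this subsection $\Theta$ is known and $A$ need not be stable. The proofs are in Section A.2. Define

$$N=Q+ALRL'A',\qquad \beta=\|Q^{-1}\|(1+\|A\|)^2+\|R^{-1}\|\,\|C\|^2,\qquad h_t=\sum_{j=0}^{t-1}(1-\lambda)^j.$$

**Theorem 3.5 (Phase Transition).** *For all $P_0\succeq0$, $\lambda\in[0,1]$ and $t\ge1$,*

$$\mathbb E[P_t]\preceq\begin{pmatrix}N&N\\N&h_tN+P_0^s\end{pmatrix},\qquad \mathbb E[P_t^s]\succeq\frac{h_t}{\beta}I.\tag{3}$$

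*If $\lambda>0$, then $h_t\le1/\lambda$, so $\mathbb E[P_t]$ is bounded uniformly in $t$. If $\lambda=0$, then $h_t=t$, so $\|\mathbb E[P_t]\|\to\infty$ for every $P_0$.*

Fleder and Shah also assert boundedness for undetectable systems, where $C$ has no left inverse. The next theorem says exactly when that is true. No other result depends on it.

**Theorem 3.5′ (Arbitrary Proxy).** *Let $C$ be any matrix. Divergence at $\lambda=0$ still holds. Boundedness holds for all $\lambda\in(0,1]$ and all $P_0\succeq0$ if and only if*

$$Au=\mu u,\quad Cu=0,\quad 0\ne u\in\mathbb C^n\quad\Longrightarrow\quad|\mu|\le1.\tag{4}$$

**Theorem 3.6 (Monotonicity).** *If $\lambda_1\le\lambda_2$, then $\mathbb E_{\lambda_2}[P_t]\preceq\mathbb E_{\lambda_1}[P_t]$ for all $t$.*

To state the filter, put

$$\tilde A=\begin{pmatrix}A&0\\A&I\end{pmatrix},\qquad\tilde Q=\begin{pmatrix}Q&Q\\Q&Q\end{pmatrix},$$

$$(Y_t,C_t,R_t)=\begin{cases}\big(y_t,\ (C\ \ 0),\ R\big),&\gamma_t=0,\\ \big((y_t,s_t),\ \operatorname{diag}(C,I),\ \operatorname{diag}(R,0)\big),&\gamma_t=1.\end{cases}$$

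A report at time $0$ can be absorbed into the prior by conditioning on $s_0$, which does not involve $\Theta$. We therefore start the recursion from the prior with $\gamma_0=0$.

**Theorem 3.7 (Optimal Estimator).** *The inverse below exists, and*

$$\begin{aligned}
K_t&=P_tC_t'(C_tP_tC_t'+R_t)^{-1},\\
\hat X_{t|t}&=\hat X_{t|t-1}+K_t(Y_t-C_t\hat X_{t|t-1}),& P_{t|t}&=(I-K_tC_t)P_t,\\
\hat X_{t+1|t}&=\tilde A\hat X_{t|t},& P_{t+1}&=\tilde AP_{t|t}\tilde A'+\tilde Q.
\end{aligned}\tag{5}$$

*The estimate $\hat X_{t|t}$ minimizes mean-squared error and is the mode of the conditional law of $X_t$.*

This is the filter of [3], which pads $K_t$ with zeros when there is no report.

### 3.3 System Identification & Inference

Now run (5) with $\hat\Theta=(\hat A,\hat C,\hat Q,\hat R)$ in place of $\Theta$, keeping the prior and the observations.

**Theorem 3.8 (End-to-End Convergence).** *Let $\rho(A)<1$. Almost surely, for every fixed $t$, the five quantities in (5) computed from $\hat\Theta$ converge as $k\to\infty$ to those computed from $\Theta$.*

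## 4 EXAMPLES

Three exact calculations show that the substantive corrections in Table 1 are necessary.

### 4.1 The Original Estimators of $A$ and $Q$

*Data:* Take $m=n=1$, $A=1/2$, $Q=3/4$, $C=R=1$, $x_0=0$ and $t_i=2i-1$. The stationary variance of the state is $1$. With $S_i=x_{2i-2}+x_{2i-1}$, Eqs. (8), (13) and (14) of [3] read

$$D_i=y_{2i-1}/\hat C-S_i,\qquad G_i=y_{2i-2}/\hat C-S_i,$$

$$\hat A_{\rm FS}=\frac{\sum D_iG_i}{\sum D_i^2},\qquad \hat Q_{\rm FS}=\frac{\sum(G_i-\hat A_{\rm FS}D_i)^2}{k-1}-\frac{(1+\hat A_{\rm FS}^2)\hat R}{\hat C^2}.$$

*Findings:* The averages of $D_i^2$, $G_i^2$ and $D_iG_i$ are quadratics in $1/\hat C$ whose coefficients converge by Lemma A.1. So we may replace $\hat C$ by its limit $1$. This gives $D_i=v_{2i-1}-x_{2i-2}$ and $G_i=v_{2i-2}-x_{2i-1}$, and the three averages tend to $2$, $2$ and $1/2$. Almost surely,

$$\hat A_{\rm FS}\to\frac14\ne A,\qquad \hat Q_{\rm FS}\to\frac{15}{8}-\frac{17}{16}=\frac{13}{16}\ne Q.$$

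Since $P_0=0$ gives $P_1=\tilde Q$, the plug-in covariance also has the wrong limit.

*Implications:* Theorems 3.3, 3.4 and 3.8 of [3] fail for the printed estimators. The cause is that the noise in their second regression is correlated with the regressor.

### 4.2 The Finite-Sample Claims

*Data:* Take $n=1$, $R=I_m$, $x_0=0$ and $k=m$.

*Findings:* By (6) below, $H\|\hat C-C\|_F^2$ is chi-squared with $m$ degrees of freedom. Eq. (15) of [3] would bound it by $c(1+2\log m)$ with probability at least $1-m^{-2}$, for a universal $c$. The law of large numbers rules this out. When $m=1$, the error $\hat C-C=\tilde V_1/\tilde S_1$ is a ratio of independent centered Gaussians, so it has no mean.

*Implications:* The error bound must grow linearly in $m$, and unconditional unbiasedness can fail at $k=n$.

### 4.3 An Unobserved Growing Mode

*Data:* Take $A=\operatorname{diag}(1/2,2)$, $C=(1\ \ 0)$, $Q=I$, $R=1$ and $P_0=0$.

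*Findings:* With probability $(1-\lambda)^t$ no report precedes time $t$. The second coordinate of $x_t$ is then independent of the data and has variance at least $4^{t-1}$. Hence $\mathbb E[P_t]$ diverges for every $\lambda<3/4$.

*Implications:* Some assumption on $C$ is needed. Lemma A.3 of [3] gives a finite error for each length of gap between reports, but the average over gap lengths can be infinite.

## 5 CONCLUSION

The reports play one simple role in each problem. For identification they reveal the scale and noise level of the proxy, after which two autocovariances determine the dynamics. For inference they erase the error accumulated in the running sum. That error grows linearly between reports, so its expectation is bounded exactly when the expected age of the last report is bounded.

## A APPENDIX

We use two textbook facts.

**(E) Ergodic theorem** [2, Chapter 6]. If an integrable function is evaluated on the successive shifts of a two-sided i.i.d. sequence, its averages converge almost surely to its mean.

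**(G) Gaussian conditioning** [4, Chapter 4]. Let $X,Y$ be jointly Gaussian. Given $Y$, the vector $X$ is Gaussian with a nonrandom covariance, and every square-integrable predictor $f(Y)$ satisfies

$$\operatorname{Cov}(X\mid Y)\preceq\mathbb E[(X-f(Y))(X-f(Y))'].$$

In particular, adding coordinates to $Y$ can only lower this covariance. If $\operatorname{Cov}(Y)$ is invertible and $K=\operatorname{Cov}(X,Y)\operatorname{Cov}(Y)^{-1}$, the conditional mean is $\mathbb EX+K(Y-\mathbb EY)$ and the conditional covariance is $\operatorname{Cov}(X)-K\operatorname{Cov}(Y,X)$.

### A.1 System Identification Proofs

*A.1.1 Consistency in Theorems 3.1–3.4.* Let $\rho(A)<1$. Extend the noise to negative times, and let $x_t^*=\sum_{j\ge0}A^jw_{t-1-j}$ be the stationary state. Its covariance satisfies $\Sigma=A\Sigma A'+Q\succ0$.

Let $M$ be the covariance of $T^{-1/2}(x_1^*+\dots+x_T^*)$. The sum is $w_{T-1}$ plus a term independent of $w_{T-1}$, so $M\succeq Q/T\succ0$.

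Sample second moments converge almost surely to their stationary values (Lemma A.1). Since $v$ is white and independent of the state, this gives

$$\frac Hk\to M,\qquad\frac{\tilde Y'\tilde S}{k}\to CM,\qquad\frac{\tilde Y'\tilde Y}{k}\to CMC'+R,$$

$$\hat\Gamma_0\to C\Sigma C'+R,\qquad\hat\Gamma_1\to CA\Sigma C'.$$

The matrices $M$, $C'C$ and $\Sigma$ are invertible, so we may substitute these limits into the estimators, in order:

$$\hat C\to C,\qquad \hat R=\frac{\operatorname{diag}\{\tilde Y'\tilde Y-\hat CH\hat C'\}}{k-n}\to R,\qquad\hat L\to L,$$

$$\hat\Sigma\to\Sigma,\qquad\hat A\to A\Sigma\Sigma^{-1}=A,\qquad\hat Q\to\operatorname{diag}\{\Sigma-A\Sigma A'\}=Q.\qquad\blacksquare$$

*A.1.2 Finite-Sample Claims in Theorems 3.1 and 3.2.* By Lemma A.2, $H$ is almost surely invertible. The matrix $U=\tilde SH^{-1/2}$ has orthonormal columns. Hence, given $\tilde S$, the $m\times n$ matrix $Z=R^{-1/2}\tilde V'U$ has i.i.d. standard Gaussian entries. In particular, $Z$ is independent of $\tilde S$. By (1),

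$$\hat C-C=R^{1/2}ZH^{-1/2},\qquad\tilde Y-\tilde S\hat C'=(I-UU')\tilde V.\tag{6}$$

The first identity gives $\mathbb E[\hat C\mid\tilde S]=C$. For $k>n$, Lemma A.2 makes $\hat C$ integrable, so $\mathbb E[\hat C]=C$.

In the second identity, $I-UU'$ is an orthogonal projection of rank $k-n$. Therefore $\mathbb E[\tilde V'(I-UU')\tilde V\mid\tilde S]=(k-n)R$, and $\mathbb E[\hat R]=R$.

Finally, $\lambda_{\min}(H)\|\hat C-C\|_F^2\le\xi:=\sum_{j,l}R_{jj}Z_{jl}^2$. A standard Gaussian $g$ has $\mathbb E e^{\theta g^2}=(1-2\theta)^{-1/2}\le e^{2\theta}$ for $0\le\theta\le1/4$. Thus

$$\mathbb E\exp\frac{\xi}{4\|R\|}\le\exp\frac{n\operatorname{tr}R}{2\|R\|},$$

and Markov's inequality gives (2). $\blacksquare$

*A.1.3 Lemmas.*

**Lemma A.1 (Second Moments).** *Let $\rho(A)<1$. For $i\ge2$, let $\zeta_i$ stack $x_t$ and $v_t$ over $t_{i-1}<t\le t_i+1$. Define $\zeta_i^*$ in the same way with $x^*$ for $x$. Almost surely, $k^{-1}\sum_{i=2}^k\zeta_i\zeta_i'\to\mathbb E[\zeta_2^*(\zeta_2^*)']$.*

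This covers every average used above. For $i\ge2$, the vectors $\tilde S_i,\tilde Y_i,y_{t_i},y_{t_i+1}$ are fixed linear functions of $\zeta_i$, and the term $i=1$ does not affect a limit.

*Proof.* The claim for $\zeta_i^*$ is (E), applied to the noise grouped in blocks of length $T$. Also $x_t-x_t^*=A^t(x_0-x_0^*)\to0$, so $k^{-1}\sum\|\zeta_i-\zeta_i^*\|^2\to0$. By Cauchy–Schwarz, the two averages have the same limit. $\blacksquare$

**Lemma A.2 (Design Matrix).** *If $k\ge n$, then $H$ is almost surely invertible. If $k>n$, then $\mathbb E\|H^{-1/2}\|<\infty$.*

*Proof.* Condition on $x_0$. Each $\tilde S_i$ is a positive multiple of $w_{t_i-1}$ plus a linear function of $x_0$ and earlier noise. So the entries of $\tilde S$ are jointly Gaussian, with a positive definite covariance that does not depend on $x_0$. They have a density, which proves the first claim.

Now condition also on all columns of $\tilde S$ except the $j$th. That column is Gaussian with covariance at least $cI$, for a nonrandom $c>0$. If $k>n$, some plane through the origin is orthogonal to the other $n-1$ columns. The projection $z$ of column $j$ onto it has density at most $1/(2\pi c)$. Integrating inside and outside the unit disc gives $\mathbb E\|z\|^{-1}\le1/c+1$.

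The distance $d_j$ from column $j$ to the span of the others is at least $\|z\|$, and $(H^{-1})_{jj}=d_j^{-2}$. Hence $\|H^{-1/2}\|\le(\operatorname{tr}H^{-1})^{1/2}\le\sum_jd_j^{-1}$, which is integrable. $\blacksquare$

### A.2 Inference Proofs

Once the schedule $(\gamma_t)$ is fixed, the states and observations are jointly Gaussian, so (G) applies.

*A.2.1 Proof of Phase Transition Theorem.* Fix $t\ge1$ and the schedule. Let $\tau$ be the last report time in $\{1,\dots,t-1\}$, or $0$ if there is none. Let $a=t-\tau$.

**Upper bound.** Predict each $x_j$ by $ALy_{j-1}$. The errors

$$e_j=x_j-ALy_{j-1}=w_{j-1}-ALv_{j-1}$$

are i.i.d. with mean zero and covariance $N$, and are independent of $X_0$.

Predict $s_t$ by adding the predictions of $x_{\tau+1},\dots,x_t$ to $s_\tau$. The error in $X_t$ is then $(e_t,\ e_{\tau+1}+\dots+e_t)$. If $\tau=0$, use $\mathbb Es_0$ in place of $s_\tau$. This adds an independent error of covariance $P_0^s$ to the second component. In both cases (G) gives

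$$P_t\preceq\begin{pmatrix}N&N\\N&aN+P_0^s\end{pmatrix}.\tag{7}$$

**Lower bound.** Condition on $X_0,\dots,X_\tau$ and $y_0,\dots,y_{t-1}$. These determine all observations before time $t$, so by (G) the covariance can only decrease. The conditional density of $(x_{\tau+1},\dots,x_t)$ is proportional to

$$\exp\Big(-\frac12\sum_{j=\tau+1}^{t}\|Q^{-1/2}(x_j-Ax_{j-1})\|^2-\frac12\sum_{j=\tau+1}^{t-1}\|R^{-1/2}(y_j-Cx_j)\|^2\Big).$$

Its inverse covariance $J$ is read off from the quadratic terms. For $z=(z_{\tau+1},\dots,z_t)$, with $z_\tau=0$, the triangle inequality gives

$$z'Jz=\sum_{j=\tau+1}^{t}\|Q^{-1/2}(z_j-Az_{j-1})\|^2+\sum_{j=\tau+1}^{t-1}\|R^{-1/2}Cz_j\|^2\le\beta\|z\|^2.$$

Thus $J^{-1}\succeq I/\beta$. Since $s_t-s_\tau$ is the sum of these $a$ states,

$$P_t^s\succeq(I\ \cdots\ I)\,J^{-1}\,(I\ \cdots\ I)'\succeq\frac a\beta I.\tag{8}$$

**Averaging.** For $0\le j<t$, we have $a>j$ exactly when the $j$ times just before $t$ carry no report. This has probability $(1-\lambda)^j$, so $\mathbb E[a]=h_t$. Taking expectations in (7) and (8) proves (3). $\blacksquare$

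*A.2.2 Proof of Theorem 3.5′.* The proof of (8) did not use $L$, so divergence at $\lambda=0$ holds for every $C$.

**Sufficiency.** We use the Hautus test [5]: if every eigenvalue of a real matrix $B$ with a complex eigenvector in $\ker C$ has modulus below $1$, then $\rho(B-KC)<1$ for some real $K$.

Given $\lambda>0$, choose $r>1$ with $r^4(1-\lambda^2)<1$. By (4), the test applies to $A/r$. After rescaling $K$, we obtain $F=A-KC$ with $\|F^j\|=O(r^j)$.

Two consecutive reports reveal all of $X_j$, because $x_j=s_j-s_{j-1}$. Let $\sigma$ be the last $j\in\{1,\dots,t-1\}$ with $\gamma_{j-1}=\gamma_j=1$, or $0$ if there is none. Let $b=t-\sigma$. Starting from $X_\sigma$, or from $\mathbb EX_0$ if $\sigma=0$, predict by

$$\check x_{j+1}=F\check x_j+Ky_j,\qquad\check s_{j+1}=\check s_j+\check x_{j+1}.$$

The errors $e_j=x_j-\check x_j$ obey $e_{j+1}=Fe_j+w_j-Kv_j$. Summing geometric series, the $L^2$ norm of $e_j$ is $O(r^{j-\sigma})$, and that of $s_t-\check s_t$ is $O(r^b)$. The constants depend on neither $t$ nor the schedule. By (G), $\operatorname{tr}P_t=O(r^{2b})$.

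If $b>2j$, none of the $j$ disjoint pairs of consecutive times just before $t$ carries two reports. Hence $\Pr(b>2j)\le(1-\lambda^2)^j$, and for every $t$,

$$\mathbb E[r^{2b}]\le\sum_{j\ge0}r^{4j+4}(1-\lambda^2)^j<\infty.$$

**Necessity.** Suppose $u=p+\mathrm iq$ violates (4), with $p,q$ real. Scale $u$ so that $pp'+qq'\preceq Q$. We may then realize $w_0$ as $\eta_1p+\eta_2q+\bar w$, where $\eta_1,\eta_2,\bar w$ are independent Gaussians and $\eta_1,\eta_2$ are standard.

Since $CA^ju=0$ for all $j$, no proxy depends on $\eta_1,\eta_2$. If no report precedes $t$, the term $A^{t-1}(\eta_1p+\eta_2q)$ in $x_t$ is jointly independent of the data and the rest of $x_t$. Therefore

$$\mathbb E[\operatorname{tr}P_t]\ge(1-\lambda)^t\|A^{t-1}u\|^2=(1-\lambda)^t|\mu|^{2t-2}\|u\|^2.$$

This diverges for $0<\lambda<1-|\mu|^{-2}$. $\blacksquare$

*A.2.3 Proof of Monotonicity Theorem.* Take i.i.d. uniform variables $\theta_j$ on $[0,1]$, and at rate $\lambda$ report at time $j$ when $\theta_j\le\lambda$. Every report at rate $\lambda_1$ is then a report at rate $\lambda_2$. By (G), the two covariances are ordered for each realization. Take expectations. $\blacksquare$

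*A.2.4 Proof of Theorem 3.7.* Fix the schedule and use induction on $t$. Given the earlier observations, $X_t$ is $\mathcal N(\hat X_{t|t-1},P_t)$, and $Y_t$ is $C_tX_t$ plus independent noise of covariance $R_t$.

The matrix $C_tP_tC_t'+R_t$ is positive definite. Without a report this follows from $R\succ0$. With a report we have $t\ge1$, so $P_t\succeq\tilde Q$. The quadratic form at $(p,q)\ne0$ is then at least $p'Rp>0$ if $p\ne0$, and at least $q'Qq>0$ if $p=0$.

Now (G) gives the first two lines of (5). The third follows from $X_{t+1}=\tilde AX_t+(w_t,w_t)$. A conditional mean minimizes mean-squared error, and a Gaussian law has its mode at its mean. $\blacksquare$

### A.3 System Identification & Inference Proof

Fix $t$, the prior, the schedule and the observations through time $t$. By Theorem 3.7, every inverse in (5) exists whenever $Q,R\succ0$. The outputs are obtained by finitely many sums, products and inversions, so they are continuous in $\Theta$ on that set. Theorems 3.1–3.4 give $\hat\Theta\to\Theta$ almost surely. In particular $\hat Q,\hat R\succ0$ for all large $k$, and Theorem 3.8 follows by continuity. $\blacksquare$
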